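# Exact Limits of Response-Blind Neighborhood Selection for Jump Surrogates with High-Dimensional Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest risk of a surrogate model that, like the Deep Jump Gaussian Process (DJGP), reads $n$ of $N$ training responses per target. The inputs are standard Gaussian in $\mathbb R^D$, and the mean response is a known bounded function of a Gaussian random projection of fixed rank. The number of targets is fixed, and neighborhoods are chosen without seeing responses. When $N/n\to\infty$, $\log N=o(D)$ and $n\log(N/n)/D\to\kappa$, we find the exact limiting risk, minimized over all selection rules and all predictors.

With one target and one latent feature, the limit is the risk of observing that feature in Gaussian noise at the signal-to-noise ratio $S$ that solves
$$\tau S+\log(1+S)=2\kappa .$$
Here $\tau$ depends only on the link and the noise, and equals $\pi/2-1$ for a noiseless jump through the origin. A one-pass selection rule attains the limit. For that jump, Euclidean nearest neighbors need between 1.5 and 4.13 times as many responses, and pooling neighborhoods gives no gain. Any positive risk is nevertheless attainable with too few responses to estimate the projection.

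## 1 Introduction

This paper studies how many responses a local surrogate must read to predict a discontinuous function of many inputs. Local surrogates fit a small model around each target, which saves computation and lets them follow abrupt changes of regime. Their accuracy is limited by the information in the selected responses.

Local approximate Gaussian processes (Gramacy and Apley, 2015) select training points by distance or by greedy variance reduction. The Jump Gaussian Process (JGP; Park, 2022) adds a gate that removes neighbors lying across a discontinuity. DJGP (Xu and Park, 2025) adds low-dimensional projections, learned jointly from the neighborhoods of all targets. Xu and Park bound its risk by a sum of errors that includes the projection error. Their bound leaves open how large the neighborhoods must be, whether the projection must be recovered, and how much better neighborhoods could help.

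Other work addresses parts of these questions. Hübotter et al. (2025) show that nearest neighbors can be redundant and prove convergence bounds for a greedy alternative. Barbier et al. (2019) compute exact Bayes risks for generalized linear models with independent inputs. Kolossov, Montanari and Tandon (2024) analyze data selection for fitting a global model. These results do not give the risk of the best subset for a given target.

The closest earlier results concern compression. Jeong and Kim (2009) and Venkataramanan, Sarkar and Tatikonda (2014) study the optimal approximation of a vector by a few elements of a large dictionary. This is our problem when the response is linear and noiseless. With a jump, the posterior is not Gaussian. A selection rule can also create strong dependence among the responses, which a nonlinear predictor might exploit.

We solve the problem for every bounded link, under the Gaussian model and asymptotic regime stated in the abstract. The lower bound has two parts. First, every subset has a Gram matrix that is close to the identity outside finitely many directions. Second, for all such matrices, the responses are asymptotically no more useful than a specific Gaussian observation. A rule that steers the weighted sum of the selected inputs gives the matching upper bound. The results extend to a class of random nonlinear latent maps.

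Section 2 recalls the background, and Section 3 describes the model and the selection rule. Section 4 states the theorems, Section 5 evaluates them on examples, and Section 6 discusses their scope. The proofs are in the Appendix.

## 2 Review

### 2.1 Jump and Deep Jump Gaussian Processes

JGP fits an affine gate and a Gaussian process to $n$ training points near a target $x_*$. The gate has $D+1$ coefficients, which suggests that $n$ must be at least of order $D$.

DJGP assumes that the mean response is $f(g(x))$, where $g:\mathbb R^D\to\mathbb R^K$ has bounded Hessian and $f$ is piecewise continuous. Near each of $J$ targets it replaces $g$ by a linear projection, and a Gaussian process prior couples these projections. Its training criterion involves at most $Jn$ responses. Theorem 1 of Xu and Park bounds the risk by a $K$-dimensional oracle risk plus several errors, including the squared Frobenius error of the projection.

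### 2.2 Sparse Regression Codes

The encoder of Venkataramanan et al. (2014) splits $N$ Gaussian vectors into $n$ blocks. From each block it takes the vector most correlated with the current residual. When $n\log(N/n)=\kappa D$, its relative squared error tends to $e^{-2\kappa}$, the Gaussian distortion–rate function.

We borrow this blockwise search. Our directions and weights differ, because a jump makes each response act as a noisy measurement and the weights amplify that noise.

## 3 Steered Neighborhood Selection

Let $x_1,\dots,x_N$ be the training inputs and $x_*^{(1)},\dots,x_*^{(J)}$ the targets. The responses are
$$y_i=f(Wx_i)+\sigma\epsilon_i,\qquad W\in\mathbb R^{K\times D}.$$

A *local method* chooses a set $\mathcal D$ of at most $Jn$ indices, using the training and target inputs in any way but using no responses. It then computes predictions $\widehat\mu^{(j)}$ from all inputs and from $(y_i)_{i\in\mathcal D}$. Its risk is
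$$\mathcal R=\frac1J\sum_{j=1}^J\mathbb E\big\{\widehat\mu^{(j)}-f(Wx_*^{(j)})\big\}^2 .$$

This class covers JGP and optimization of the DJGP criterion, with nearest neighbors or with variance-based selection under fixed hyperparameters. It does not cover preprocessing or initialization that reads the other responses.

### 3.1 Equivalent Gaussian Observation

Let $Z\sim\mathcal N(0,I_K)$ and $Y=f(Z)+\sigma\epsilon$, where $\epsilon$ is an independent standard normal variable. Define
$$m(y)=\mathbb E[Z\mid Y=y],\qquad \mathcal I=\mathbb E\,m(Y)m(Y)^\top .$$
Rotate the latent coordinates so that $\mathcal I=\operatorname{diag}(\iota_1,\dots,\iota_K)$, and put $\tau_k=1/\iota_k-1\in[0,\infty]$. For $\alpha\ge0$ and $0<b\le1$, set
$$S_k=\frac{\alpha}{b+\tau_k},\qquad 
\mathcal M(\alpha,b)=\mathbb E\operatorname{Var}\Big(f(Z)\,\Big|\,(\sqrt{S_k}\,Z_k+G_k)_{k\le K}\Big),\tag{1}$$
where the $G_k$ are independent standard normal variables. For bounded $f$, this risk is continuous and nonincreasing in each $S_k$.

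The parameters have a geometric meaning. Let $e=x_*/\|x_*\|$, and combine the selected inputs with weights $c$ of unit norm:
$$D^{-1/2}\sum_i c_ix_i=\sqrt\alpha\,e+r,\qquad r\perp e,\quad \|r\|^2=b.$$
Thus $\alpha$ measures alignment with the target, and $b$ measures interference from other directions. A random subset gives approximately $(0,1)$. The cost of reaching $(\alpha,b)$ will be $\alpha+\psi(b)$, where
$$\psi(b)=b-1-\log b .$$

### 3.2 Selection

Fix $\alpha>0$ and $0<b\le1$, and define
$$q(u)=(1-b)\sqrt{\frac{u}{1-(1-b)u}},\qquad\text{so that}\quad \int_0^1q(u)^2\,du=\psi(b).$$
This schedule comes from Föllmer's (1985) minimum-energy drift, which steers Brownian motion to a terminal law of variance $b$. Choose $0=u_0<\dots<u_n=1$ so that $\alpha+q^2$ has the same integral over each interval. Put $c_t=\sqrt{u_t-u_{t-1}}$ and $q_t=q(u_{t-1})$.

**Algorithm 1 (Selection for one target).** Form $n$ disjoint blocks of $\lfloor N/n\rfloor$ inputs, and set $r_0=0$. For $t=1,\dots,n$:

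1. Set $w_t=(\sqrt\alpha\,e-q_t\widehat r_{t-1})/\sqrt{\alpha+q_t^2}$, where $\widehat r=r/\|r\|$ and $\widehat r_0=0$.
2. Select the index $i_t$ in block $t$ that maximizes $\langle x_i,w_t\rangle$.
3. Set $r_t=r_{t-1}+c_t(I-ee^\top)x_{i_t}/\sqrt D$.

The search takes one pass and $O(ND)$ operations.

### 3.3 Prediction

Compute
$$T=\sum_{t=1}^n c_t\{m(y_{i_t})-\mathbb E_0\,m(y_{i_t})\},\tag{2}$$
where $\mathbb E_0$ is the expectation given the inputs and $We=0$, under the Gaussian prior on $W$ stated below. Predict the mean of $f$ under the distribution with independent coordinates
$$\mathcal N\left(\frac{\sqrt\alpha\,T_k}{1+(\alpha+b-1)\iota_k},\ \frac1{1+S_k}\right),\qquad k=1,\dots,K.\tag{3}$$

## 4 Theoretical Results

**Assumption 1 (Gaussian model).** The training and target inputs are $\mathcal N(0,I_D)$, the entries of $W$ are $\mathcal N(0,1/D)$, and the $\epsilon_i$ are $\mathcal N(0,1)$. All are independent.

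**Assumption 2 (Link).** The function $f:\mathbb R^K\to\mathbb R$ is bounded and Borel, and $\sigma\ge0$. The quantities $f,\sigma,K,J$ are fixed and known.

**Assumption 3 (Neighborhood size).** As $D\to\infty$,
$$N/n\to\infty,\qquad \log N=o(D),\qquad n\log(N/n)/D\to\kappa\in[0,\infty).$$

Assumption 1 corresponds to the DJGP projection prior with infinite length scale. Assumption 3 implies $n=o(D)$. It also implies $n\to\infty$ when $\kappa>0$.

**Theorem 1 (Optimal local risk).** *Under Assumptions 1–3, the infimum of $\mathcal R$ over all local methods converges to*
$$\mathcal L_J(\kappa)=\min\Big\{\frac1J\sum_{j=1}^J\mathcal M(\alpha_j,b_j)\ :\ \alpha_j\ge0,\ \ 0<b_j\le1,\ \ \sum_{j=1}^J\big(\alpha_j+\psi(b_j)\big)\le2J\kappa\Big\}.$$
*The limit is attained by treating the targets separately. For a minimizer, target $j$ uses Algorithm 1 and predictor (3) with $\lfloor n(\alpha_j+\psi(b_j))/(2\kappa)\rfloor$ responses. If $\alpha_j=0$, it uses the prior mean.*

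At $\kappa=0$ the limit is $\operatorname{Var}f(Z)$, the risk of using no data. In particular, neighborhoods of fixed size are useless when $N$ is subexponential in $D$. The theorem also shows that pooling can help only by reallocating responses among targets, even though the targets share the same projection.

For $K=1$ and $\tau<\infty$, the cost of a signal-to-noise ratio $S$ is $S(b+\tau)+\psi(b)$. This is smallest at $b=1/(1+S)$. Hence $\mathcal L_1(\kappa)$ is the risk (1) at the solution of
$$\tau S+\log(1+S)=2\kappa .\tag{4}$$
When $\tau=0$, the latent posterior variance $1/(1+S)$ equals $e^{-2\kappa}$, as for sparse regression codes. When $\tau>0$, it decays only like $\tau/(2\kappa)$.

**Theorem 2 (Nearest neighbors).** *Under Assumptions 1–3, let $\mathcal D$ be the union of the $n$ Euclidean nearest neighbors of each target. The smallest risk of any predictor using these responses converges to $\mathcal M(4\kappa/3,1)$.*

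Nearest neighbors lose in two ways. They do not cancel interference, so $b=1$. They also spend a third of the budget $2\kappa$ on finding inputs of small norm. This preference is familiar from the study of hubs (Radovanović et al., 2010).

For nonlinear latent maps, fix $\lambda\in(0,1]$ and weights $\omega_l\ge0$ with $\sum_{l\ge2}\omega_l=1$. Let $h$ have $K$ independent centered Gaussian process coordinates with covariance $\sum_{l\ge2}\omega_l\cos^l\angle(x,x')$, independent of everything else. Put
$$g(x)=\lambda Wx+\sqrt{1-\lambda^2}\,h(x).$$

**Corollary 3 (Nonlinear latent maps).** *Replace $Wx$ by $g(x)$ in the responses and in the risk, and assume also that $n\log N=O(D)$. The limits in Theorems 1 and 2 then hold with $\iota_k$ replaced by $\lambda^2\iota_k$, and with $f(Z)$ in (1) replaced by $f(\lambda Z+\sqrt{1-\lambda^2}Z')$. Here $Z'$ is an independent copy of $Z$.*

At this scale, the nonlinear part of the map acts as independent noise for every local method.

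**Remark 1 (Projection error).** Given the inputs, the selected responses depend on $W$ only through its restriction to a subspace of dimension at most $Jn$. Every estimator based on them therefore satisfies
$$\mathbb E\|\widehat W-W\|_F^2\ge K(1-Jn/D)\to K,$$
which is the error of $\widehat W=0$. Yet the risk in Section 5 tends to zero as $\kappa$ grows. A risk bound containing a fixed multiple of the projection error cannot capture this behavior.

**Remark 2 (Many targets).** Take any number of independent copies of the one-target model, place them far apart, and join their linear maps by smooth cutoffs. With enough separation, the resulting map has arbitrarily small Hessian with high probability. Each copy carries no information about the others. The limits for $J=1$ therefore apply to all methods that read at most $n$ responses per copy.

## 5 Synthetic Examples

**A flat jump.** Let $K=1$, $f(z)=\operatorname{sign}z$ and $\sigma=0$. Then $m(y)=\sqrt{2/\pi}\,y$ and $\tau=\pi/2-1$. In (1), two conditionally independent posterior draws of $Z$ are standard normal with correlation $S/(1+S)$. The Gaussian orthant formula gives
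$$\mathcal M=\frac2\pi\arccos\frac S{1+S}.$$
Optimal selection reaches $S$ at the value of $\kappa$ in (4). Nearest neighbors need $\kappa=3\pi S/8$. The table evaluates these formulas.

| $S$ | Limiting risk | $\kappa$, optimal | $\kappa$, nearest neighbors | Ratio |
|---|---|---|---|---|
| 1 | 0.667 | 0.632 | 1.178 | 1.86 |
| 9 | 0.287 | 3.720 | 10.603 | 2.85 |
| 99 | 0.090 | 30.557 | 116.632 | 3.82 |

The ratio increases from $3/2$ to $3\pi/(2\pi-4)\approx4.13$. Since $\log(N/n)\to\infty$, it is also the limiting ratio of neighborhood sizes. Moreover,
$$\mathcal L_1'(\kappa)=-\frac{4}{\pi\sqrt{1+2S}\,\{1+\tau(1+S)\}}$$
is increasing in $\kappa$. By convexity, $\mathcal L_J=\mathcal L_1$ for every fixed $J$, so pooling gives no gain.

**A spherical jump.** Let $f$ be the indicator of a centered ball, or any bounded even function. Then $m=0$ by symmetry, and $\mathcal L_J(\kappa)=\operatorname{Var}f(Z)$ for every finite $\kappa$. Neighborhoods large enough to predict a flat jump accurately give no improvement for a spherical one.

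## 6 Conclusion

Under Assumptions 1–3, the optimal risk depends on the sample sizes and the ambient dimension only through $n\log(N/n)/D$. No gate, projection or inference procedure can improve on Theorem 1 with the same number of blindly selected responses. Better selection can improve on nearest neighbors, and a flat jump can be predicted with far fewer responses than its gate has coefficients.

**Limitations.** The results are asymptotic, and we give no convergence rate. The upper bound uses the known link and the Gaussian design. Selection that adapts to responses already read is not covered. Apart from Remark 2, neither is a growing number of targets, whose neighborhoods may together contain enough responses to learn a common projection.

## Appendix A. Proofs

Write $y_i=F(z_i,\epsilon_i)$, where $z_i=Wx_i$. The proofs use only that $F$ is Borel, that the $\epsilon_i$ are independent standard Gaussian vectors of fixed dimension, and that the function $f$ to be predicted is bounded. Predictions may be clipped to $[-\|f\|_\infty,\|f\|_\infty]$. Unmarked matrix norms are operator norms.

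### A.1 A Bound for All Neighborhoods

Let $e_1,\dots,e_J$ be the Gram–Schmidt orthonormalization of the targets, and put $s^{(j)}=\sqrt D\,We_j$. Then $Wx_*^{(j)}-s^{(j)}\to0$ in probability, and the total variation distance between their laws tends to zero. Approximating $f$ by bounded Lipschitz functions gives $f(Wx_*^{(j)})-f(s^{(j)})\to0$ in $L^2$. We may therefore predict $f(s^{(j)})$.

Let $\xi_i$ be the component of $x_i$ orthogonal to all targets. For a set $\mathcal D$ of size $p$, define
$$a^{(j)}=\Big(\frac{\langle x_i,e_j\rangle}{\sqrt D}\Big)_{i\in\mathcal D},\qquad
\Sigma^\perp=\Big(\frac{\langle\xi_i,\xi_{i'}\rangle}{D}\Big)_{i,i'\in\mathcal D},\qquad
\Sigma^{(j)}=\Sigma^\perp+\sum_{l\ne j}a^{(l)}a^{(l)\top}.$$
Given the inputs, target $j$ faces the following experiment with $(a,\Sigma)=(a^{(j)},\Sigma^{(j)})$:
$$s\sim\mathcal N(0,I_K),\qquad z_i=a_is+U_i,\qquad y_i=F(z_i,\epsilon_i).\tag{5}$$
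The $K$ columns of $U$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $s$. Write $\mathcal B(a,\Sigma)$ for the Bayes risk of predicting $f(s)$.

Call a sequence of pairs $(a,\Sigma)$ *regular* if:

- $\|a\|$ is bounded, $\|a\|_\infty\to0$, and $\max_i|\Sigma_{ii}-1|\to0$;
- the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$;
- for each $\delta>0$, the number of eigenvalues outside $[1-\delta,1+\delta]$ is bounded.

The next lemma follows the union-bound approach to restricted isometry constants (Blanchard, Cartis and Tanner, 2011).

**Lemma 1.** *There are $\eta_D\to0$, $d_D\to\infty$ and events $\Omega_D$ of probability tending to one with the following property. On $\Omega_D$, every set $\mathcal D$ of size at most $Jn$ and every matrix $O$ with at most $d_D$ orthonormal columns satisfy*
$$\sum_j\|a^{(j)}\|^2+\operatorname{tr}\psi(O^\top\Sigma^\perp O)\le2J\kappa+\eta_D.\tag{6}$$
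*Every sequence $(a^{(j)},\Sigma^{(j)})$ arising on these events is regular.*

*Proof.* For fixed $k$, Stirling's formula shows that $\chi^2_{D-k}/D$ has density
$$(1+o(1))\sqrt{D/(4\pi)}\;v^{-k/2-1}e^{-D\psi(v)/2},\tag{7}$$
where the $o(1)$ does not depend on $v$. By Laplace's method, for each fixed $\theta\in(0,1)$,
$$\mathbb E\exp\{\theta D\psi(\chi^2_{D-k}/D)/2\}=O(1).\tag{8}$$

It suffices to treat $p=Jn$. Fix $\mathcal D$ and a matrix $O$ with a fixed number $d$ of columns, and put $B=O^\top\Sigma^\perp O$. Then $DB$ is Wishart with $D-J$ degrees of freedom. It is independent of $D\sum_j\|a^{(j)}\|^2\sim\chi^2_{pJ}$.

By Bartlett's decomposition, $D\operatorname{tr}\psi(B)$ is an independent sum of a $\chi^2_{d(d-1)/2}$ variable and $d$ terms of the form $D\psi(\chi^2_{D-k}/D)$. Since $p=o(D)$, (8) and Markov's inequality show that the left side of (6) exceeds $2J\kappa+\eta$ with probability at most
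$$\exp\{-\theta D(J\kappa+\eta/2)+o(D)\}.$$

There are at most $e^{J\kappa D+o(D)}$ sets $\mathcal D$. A net of any fixed mesh for the matrices $O$ has $e^{O(pd)}=e^{o(D)}$ elements. Taking $\theta$ close to one proves the bound simultaneously on all sets and net points.

The case $d=1$ with mesh $1/4$ bounds $\|\Sigma^\perp\|$ uniformly, so $O\mapsto O^\top\Sigma^\perp O$ is uniformly Lipschitz. At net points, the eigenvalues of $B$ lie in the compact set $\{\psi\le2J\kappa+\eta\}$. A sufficiently fine mesh therefore extends the bound to all $O$, with $2\eta$ in place of $\eta$. A diagonal argument gives (6).

Since $\log N=o(D)$, the quantities $|\langle x_i,e_j\rangle|/\sqrt D$ and $|\|\xi_i\|^2/D-1|$ tend to zero in probability, uniformly over $i\le N$. Include these bounds in $\Omega_D$. Applying (6) to eigenvectors gives the spectral conditions for $\Sigma^\perp$. They persist under a bounded positive perturbation of rank at most $J-1$. ∎

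Losses are bounded, so it suffices from now on to consider arbitrary deterministic sequences of inputs in events of probability tending to one.

### A.2 Comparison with a Gaussian Observation

Replacing a channel by a Gaussian one with the same Fisher information is a familiar principle in low-rank estimation (Lesieur et al., 2015). We need a one-sided version for dependent designs.

**Lemma 2.** *Suppose that $(a,\Sigma)$ is regular, $\limsup\|a\|^2\le\alpha$, and $\limsup a^\top\Sigma^{-1}a\le\alpha/b$. Then $\liminf\mathcal B(a,\Sigma)\ge\mathcal M(\alpha,b)$.*

*Proof.* Fix $\delta\in(0,1/2)$ and put $\rho=\sqrt{1-\delta}$. Write $o_\delta$ for quantities that tend to zero with $\delta$, uniformly in $D$.

*Step 1: flattening the spectrum.* Obtain $\Sigma_0$ from $\Sigma$ by replacing each eigenvalue in $[1-\delta,1+\delta]$ by $\rho^2$. We can write $z_i=V_i+\rho\zeta_i$, where $V$ is independent of $(s,\zeta)$ and has independent $\mathcal N(0,\Sigma-\Sigma_0)$ columns. Given $s$, the columns of $\zeta$ are independent $\mathcal N(as_k/\rho,\Sigma_0/\rho^2)$ vectors. Reveal $V$ to the predictor, which can only lower the Bayes risk.

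Put $a_i'=a_i\mathbf 1\{\|V_i\|\le\delta^{1/4}\}$. Since $\mathbb E\|V_i\|^2\le2K\delta$, we have $\mathbb E\|a-a'\|^2=O(\delta^{1/2})$. Thus $\|a-a'\|\le\delta^{1/8}$ with probability $1-o_\delta$.

For such $V$, replacing $a$ by $a'$ changes the law of $(s,\zeta)$ by $o_\delta$ in total variation, because the spectrum of $\Sigma_0$ is bounded below. At a cost of $o_\delta$ in risk, we may therefore fix an arbitrary sequence of such $V$ and use $a'$. Also,
$$\|a'\|^2/\rho^2\le\|a\|^2+o_\delta,\qquad a'^\top\Sigma_0^{-1}a'\le a^\top\Sigma^{-1}a+o_\delta.\tag{9}$$

*Step 2: a finite-dimensional likelihood.* Let the columns of $O$ be an orthonormal basis for the span of $a'$ and the range of $\Sigma_0-\rho^2I$. Their number $d$ is bounded. Put
$$H=O^\top\zeta,\qquad \bar a=O^\top a'/\rho,\qquad \Gamma=O^\top\Sigma_0O/\rho^2 .$$
Let $\mathbb Q$ be the law under which the entries of $\zeta$ are independent standard normal variables. Given $s$, the density of $\zeta$ relative to $\mathbb Q$ is $L_s(H)$, where $L_s$ is the density of $\bigotimes_k\mathcal N(\bar as_k,\Gamma)$ relative to the standard Gaussian law.

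Pass to a subsequence that realizes the lower limit of the risk, on which $d$ is constant and $\bar a,\Gamma$ converge. If $\bar a\to0$, the risk tends to $\operatorname{Var}f(Z)$, which is at least the claimed bound. Otherwise, let $\nu=\lim\bar a/\|\bar a\|$.

Write $O_i$ for row $i$ of $O$, viewed as a column vector, and let $\mathcal P=\{i:\|O_i\|^2>\|a\|_\infty\}$. Since $\sum_i\|O_i\|^2=d$,
$$\sum_{i\in\mathcal P}a_i^2\le d\|a\|_\infty\to0,\qquad \sum_{i\notin\mathcal P}\|O_i\|^4\le d\|a\|_\infty\to0.\tag{10}$$
Give the predictor $o_i=\zeta_i$ for $i\in\mathcal P$ and $o_i=y_i$ otherwise. This again can only help, because $y_i$ can be simulated from $\zeta_i$ and $V_i$.

Set $\Phi_l(H)=\int f(s)^lL_s(H)\,\mathcal N(0,I_K)(ds)$ for $l=0,1,2$. The Bayes risk is now
$$\mathbb E_{\mathbb Q}\min_{|t|\le\|f\|_\infty}\mathbb E_{\mathbb Q}\big[t^2\Phi_0(H)-2t\Phi_1(H)+\Phi_2(H)\ \big|\ o\big].\tag{11}$$

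*Step 3: the Gaussian limit.* Identify $H$ with $\sum_iO_i\otimes\zeta_i$. Under $\mathbb Q$, the pairs $(\zeta_i,o_i)$ are independent. Let $\bar H=\mathbb E_{\mathbb Q}[H\mid o]$ and $\Delta_i=\mathbb E_{\mathbb Q}\operatorname{Cov}(\zeta_i\mid o_i)$. The covariance $M$ of $\bar H$ satisfies
$$I-M=\sum_iO_iO_i^\top\otimes\Delta_i.\tag{12}$$
Pass to a further subsequence on which $M$ converges.

The terms with $i\in\mathcal P$ contribute an exactly Gaussian vector to $\bar H$ and nothing to $H-\bar H$. By (10) and Lyapunov's theorem, $\bar H\Rightarrow\mathcal N(0,M)$.

The entries of $\operatorname{Cov}(H\mid o)$ have variance $O(\sum_{i\notin\mathcal P}\|O_i\|^4)$. The conditional fourth-moment Lyapunov sum has expectation of the same order. Hence the conditional law of $H-\bar H$ converges weakly, in probability, to $\mathcal N(0,I-M)$.

Consequently, (11) converges to the same expression for a standard Gaussian $H=\bar H+H'$, where $\bar H\sim\mathcal N(0,M)$ is observed and $H'$ is independent of it. For fixed bounded Lipschitz functions $\Phi_l$, this follows from the two limit theorems just proved. It extends to our $\Phi_l$ because they converge in Gaussian $L^1$, and (11) is uniformly Lipschitz in that norm.

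*Step 4: bounding the information.* We first show that
$$\Delta_i\succeq(1-o_\delta)(I-\mathcal I)\qquad\text{if } i\notin\mathcal P\text{ and }\|V_i\|\le\delta^{1/4}.\tag{13}$$
Let $\pi_i$ be the density of $\mathcal N(V_i,\rho^2I)$ relative to $\mathcal N(0,I)$. For a unit vector $t$ and any $R>0$,
$$\begin{aligned}
t^\top\Delta_it&\ge\inf_\phi\mathbb E\big[(t^\top Z-\phi(Y))^2\pi_i(Z)\big]\\
&\ge\Big(\min_{\|z\|\le R}\pi_i(z)\Big)\Big\{t^\top(I-\mathcal I)t-4\,\mathbb E\big[\|Z\|^2;\|Z\|>R\big]\Big\}.
\end{aligned}$$
The second inequality restricts the expectation to the ball and clips $\phi$ to $[-R,R]$. Letting $\delta\to0$ and then $R\to\infty$ gives $\Delta_i\succeq I-\mathcal I-o_\delta I$.

If $\iota_k=1$, then $Z_k$ is a function of $Y$. This remains true under an equivalent law, so $\Delta_i$ also vanishes in direction $k$. On the remaining coordinates, $I-\mathcal I$ is positive definite. This proves (13).

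Write the right side of (13) as $I-\mathcal I'$, and let $\tau_k'$ be the corresponding noise levels. They tend to $\tau_k$ as $\delta\to0$. Let $P$ be the coordinate projection onto the indices in (13), and put $v=Pa'/\|a'\|$. Then $P\succeq vv^\top$, and $O^\top v\to\nu$ by (10). In the limit, (12) gives
$$M\preceq M':=I-\nu\nu^\top\otimes(I-\mathcal I').$$

Increasing $M$ to $M'$ cannot increase the risk. Indeed, split $H$ into independent parts with covariances $M$, $M'-M$ and $I-M'$ under the reference law, and reveal the second part as well.

The matrix $M'$ corresponds to observing $(I-\nu\nu^\top)H$ exactly and $(\nu^\top H)_k$ with independent Gaussian noise of variance $\tau_k'$. Under the true law, the first observation is independent of $s$. Given this observation and $s$, the variable $(\nu^\top H)_k$ has mean $\|\bar a\|s_k$ plus a known term, and variance $1/(\nu^\top\Gamma^{-1}\nu)$. The resulting signal-to-noise ratios $S_k'$ satisfy
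$$\frac1{S_k'}=\frac1{\bar a^\top\Gamma^{-1}\bar a}+\frac{\tau_k'}{\|\bar a\|^2}.$$

The range of $O$ contains $a'$ and is invariant under $\Sigma_0$, so $\bar a^\top\Gamma^{-1}\bar a=a'^\top\Sigma_0^{-1}a'$. Now (9) gives $S_k'\le\alpha/(b+\tau_k)+o_\delta$. Letting $\delta\to0$ and using the continuity of (1) completes the proof. ∎

### A.3 Lower Bound in Theorem 1

Enlarge $\mathcal D$ to size $Jn$, and take inputs in $\Omega_D$. Every subsequence has a further subsequence on which
$$\|a^{(j)}\|^2\to A_j,\qquad a^{(j)\top}(\Sigma^{(j)})^{-1}a^{(j)}\to E_j .$$
We claim that, for all $\theta_1,\dots,\theta_J\in[0,1]$,
$$\sum_j\big\{\log(1+\theta_jE_j)+(1-\theta_j)A_j\big\}\le2J\kappa.\tag{14}$$

Put $X=\sum_j\theta_ja^{(j)}a^{(j)\top}$, and add its terms to $\Sigma^\perp$ one at a time. Before term $j$ is added, the matrix is at most $\Sigma^{(j)}$. The determinant lemma gives
$$\log\frac{\det(\Sigma^\perp+X)}{\det\Sigma^\perp}\ge\sum_j\log(1+\theta_jE_j)-o(1).$$

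Write $(\Sigma^\perp)^{-1/2}X(\Sigma^\perp)^{-1/2}=O\Lambda O^\top$, where $O$ has $J$ orthonormal columns, and let $B=O^\top\Sigma^\perp O$. The left side above equals $\log\det(I+\Lambda)$. The eigenvalues of $(I+\Lambda)B$ are positive, so $\log v\le v-1$ yields
$$\log\det(I+\Lambda)\le\operatorname{tr}(\Lambda B)+\operatorname{tr}\psi(B)=\operatorname{tr}X+\operatorname{tr}\psi(B).$$
Together with (6), this proves (14).

If $E_j\le A_j$, choose $(\alpha_j,b_j,\theta_j)=(A_j,1,0)$. Otherwise choose
$$b_j=\max\Big\{\frac{A_j}{E_j},\frac1{1+E_j}\Big\},\qquad \alpha_j=b_jE_j,\qquad \theta_j=\frac{1-b_j}{b_jE_j}\in(0,1].$$
In the second case, either $\alpha_j=A_j$ or $\theta_j=1$. In both cases, therefore, summand $j$ of (14) equals $\alpha_j+\psi(b_j)$. The pairs $(\alpha_j,b_j)$ are thus feasible in Theorem 1.

They also satisfy $A_j\le\alpha_j$ and $E_j\le\alpha_j/b_j$. Applying Lemma 2 to each target gives $\liminf\mathcal R\ge\mathcal L_J(\kappa)$. ∎

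### A.4 Risk of the Predictor

We use Theorem 2.2 of Chatterjee (2009). Let $X$ be a centered Gaussian vector with covariance $C$, and let $\varphi$ be twice continuously differentiable. Suppose that $\varphi(X)$ has a finite fourth moment and variance $v>0$. Its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,\|C\|^{3/2}\,\big(\mathbb E\|\nabla\varphi(X)\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2\varphi(X)\|^4\big)^{1/4}/v.\tag{15}$$

**Lemma 3.** *Suppose that $(a,\Sigma)$ is regular and $p\to\infty$. Let $c$ be unit vectors with $\|c\|_\infty^2=O(1/p)$, $c^\top a\to\sqrt\alpha$ and $c^\top\Sigma c\to b\in(0,1]$. In experiment (5), the risk of predictor (2)–(3) tends to $\mathcal M(\alpha,b)$.*

*Proof.* Condition on $s$. For a scalar function $\phi(z,\epsilon)$ in Gaussian $L^4$, put $\beta=\mathbb E[Z\phi(Z,\epsilon)]$, $\phi_i=\phi(z_i,\epsilon_i)$ and $T_\phi=\sum_ic_i(\phi_i-\mathbb E_0\phi_i)$. We show that
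$$T_\phi\Rightarrow\mathcal N\big(\sqrt\alpha\,\beta^\top s,\ \operatorname{Var}\phi(Z,\epsilon)+(b-1)\|\beta\|^2\big).\tag{16}$$

Let $\Xi$ be the correlation matrix of $\Sigma$, so that $\|\Xi-\Sigma\|\to0$. Expand $\mathbb E[\phi_i\mid U_i]$ in orthonormal Hermite polynomials of $U_i/\sqrt{\Sigma_{ii}}$, and let $\beta_{i,l}$ be its vector of coefficients of degree $l$. For $i\ne i'$,
$$\operatorname{Cov}(\phi_i,\phi_{i'})=\sum_{l\ge1}\Xi_{ii'}^{\,l}\langle\beta_{i,l},\beta_{i',l}\rangle.\tag{17}$$
By Schur's inequality, every entrywise power of $\Xi$ has norm at most $\|\Xi\|$. Hence $\operatorname{Var}T_\phi\le\|\Xi\|\max_i\operatorname{Var}\phi_i$.

For large $D$, the densities of the $z_i$ relative to $\mathcal N(0,I)$ are uniformly bounded in $L^2$. Cauchy–Schwarz gives $\operatorname{Var}\phi_i\le C_s\|\phi\|_4^2$ and $|\mathbb E\phi_i-\mathbb E_0\phi_i|\le C_s|a_i|\|\phi\|_4$. It follows that $\mathbb ET_\phi^2=O(\|\phi\|_4^2)$, uniformly in $\phi$. It therefore suffices to prove (16) for smooth, compactly supported $\phi$.

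For such $\phi$, Taylor expansion and Gaussian integration by parts give $\mathbb ET_\phi\to\sqrt\alpha\,\beta^\top s$. Also, $\beta_{i,1}\to\beta$ and $\operatorname{Var}\phi_i\to\operatorname{Var}\phi(Z,\epsilon)$ uniformly in $i$.

The terms with $l=1$ in (17) contribute $(b-1)\|\beta\|^2+o(1)$ to the variance. Those with $l\ge2$ contribute $O(\|c\|_\infty^2\|\Xi-I\|_F^2)$. This tends to zero, because regularity gives $\|\Xi-I\|_F^2=o(p)$.

As a function of $(U,\epsilon)$, the statistic $T_\phi$ has bounded gradient and a block-diagonal Hessian of norm $O(\|c\|_\infty)$. Thus (15) proves (16). If the limiting variance is zero, Chebyshev's inequality suffices.

Apply (16) to $\phi=t^\top m(F(z,\epsilon))$, for which $\beta=\mathcal It$ and $\operatorname{Var}\phi=t^\top\mathcal It$. The Cramér–Wold theorem gives
$$T\Rightarrow\mathcal N\big(\sqrt\alpha\,\mathcal Is,\ \mathcal I+(b-1)\mathcal I^2\big).$$
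This experiment has signal-to-noise ratios $S_k$ and posterior (3). The predictor is bounded and continuous in $T$, so its risk converges to $\mathcal M(\alpha,b)$. ∎

### A.5 Upper Bound in Theorem 1

The budgets $n_j$ in Theorem 1 sum to at most $Jn$, and $n_j\log(N/n_j)/D\to(\alpha_j+\psi(b_j))/2$. It therefore suffices to treat one target with $\alpha>0$ and $\alpha+\psi(b)=2\kappa$.

The construction of the weights gives $\|c\|=1$ and $c_t^2\le2\kappa/(n\alpha)$. It also gives, uniformly in $t$,
$$c_t^2(\alpha+q_t^2)=(1+o(1))\frac{2\kappa}n=(1+o(1))\frac{2\log(N/n)}D .$$

Given the earlier blocks, $\langle x_{i_t},w_t\rangle$ is the maximum of $\lfloor N/n\rfloor$ independent standard normal variables. Its ratio to $\sqrt{2\log(N/n)}$ tends to one in $L^2$. The component of $x_{i_t}$ orthogonal to $w_t$ remains standard Gaussian.

Replace the component along $w_t$ by a fresh standard normal variable, and call the resulting vector $\widetilde x_t$. It is $\mathcal N(0,I_D)$ and independent of the past, and
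$$\frac{x_{i_t}}{\sqrt D}=\frac{\widetilde x_t}{\sqrt D}+c_t\big(\sqrt\alpha\,e-q_t\widehat r_{t-1}\big)+o_{L^2}(n^{-1/2}),\tag{18}$$
uniformly in $t$. Taking inner products with $c_te$ and summing gives $c^\top a\to\sqrt\alpha$ in probability.

Equation (18) also shows that $\mathbb E\|r_t\|^2$ is bounded and that
$$\|r_t\|^2-\|r_{t-1}\|^2=c_t^2\big(1-2q_t\|r_{t-1}\|\big)+\frac{2c_t\langle r_{t-1},\widetilde x_t\rangle}{\sqrt D}+o_{L^1}(1/n).$$
The middle terms are martingale differences with total variance $O(1/D)$.

The function $R(u)=u-(1-b)u^2$ solves $R'=1-2q\sqrt R$. Since $q\le\sqrt R/b$, we have $q|v-\sqrt R|\le|v^2-R|/b$ for all $v\ge0$. The errors $\varepsilon_t=\mathbb E\big|\|r_t\|^2-R(u_t)\big|$ therefore satisfy
$$\varepsilon_t\le o(1)+\frac2b\sum_{l\le t}c_l^2\,\varepsilon_{l-1},$$
uniformly in $t$. Gronwall's inequality gives $c^\top\Sigma c=\|r_n\|^2\to R(1)=b$ in probability. Lemmas 1 and 3 complete the proof. ∎

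### A.6 Proof of Theorem 2

The case $\kappa=0$ follows from Theorem 1. Suppose that $\kappa>0$, and first take $J=1$. Put $\ell=\sqrt{2\log(N/n)}$ and
$$v_i=\frac1\ell\Big(\langle x_i,e\rangle,\ \frac{D-\|\xi_i\|^2}{\sqrt{2D}}\Big),\qquad v_0=\big(\sqrt{2/3},\sqrt{1/3}\big).$$
Expanding $\|x_i-x_*\|^2$ shows that the nearest neighbors have the $n$ largest scores
$$\big(\sqrt{2/3}+o_P(1)\big)v_{i1}+\sqrt{1/3}\,v_{i2},$$
where the $o_P(1)$ is uniform in $i$. Let a bar denote an average over these neighbors.

Fix $\eta\in(0,1)$. Since $\ell\to\infty$ and $\ell=o(\sqrt D)$, formula (7) shows that $v_i\ge(1-\eta)v_0$ coordinatewise with probability at least $\exp\{-(1-\eta)^2\ell^2(1+o(1))/2\}$. This is much larger than $n/N$, so at least $n$ inputs have this property with high probability. Every neighbor therefore has score at least $1-o_P(1)$.

Next let $X_i=\langle x_i,e\rangle^2+D\psi(\|\xi_i\|^2/D)$. Then $X_i=(1+o_P(1))\ell^2\|v_i\|^2$ uniformly in $i$. By Jensen's inequality and (8), for each $\theta\in(0,1)$,
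$$e^{\theta\overline X/2}\le\frac1n\sum_{i\le N}e^{\theta X_i/2}=O_P(N/n).$$
Thus $\overline{\|v\|^2}\le1+o_P(1)$. The bound on the scores now gives $\overline{\langle v,v_0\rangle}\ge1-o_P(1)$, and hence $\overline{\|v-v_0\|^2}\to0$ in probability. With $c_i=n^{-1/2}$, we obtain
$$\|a\|^2\to4\kappa/3,\qquad c^\top a\to\sqrt{4\kappa/3}.$$

For any fixed $J$, the selection depends on the $\xi_i$ only through their norms. The selected directions are therefore independent and uniform. There are $o(D)$ of them, so the standard singular-value bound for Gaussian matrices gives $\|\Sigma^\perp-I\|\to0$ in probability. Lemma 3, applied to each target's own neighborhood, proves the upper bound.

For the lower bound, symmetry lets us consider target 1. The other neighborhoods are independent of $e_1$, so they add only $O_P(n/D)$ to $\|a^{(1)}\|^2$. Since $\Sigma^{(1)}\succeq\Sigma^\perp$, Lemma 2 applies with $(\alpha,b)=(4\kappa/3,1)$. ∎

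### A.7 Proof of Corollary 3

Let $\Xi$ be the matrix of cosines among the selected inputs and the targets. A union bound over all pairs of inputs shows that its squared off-diagonal entries are $O(\log N/D)$ with high probability. Lemma 1 gives $\|\Xi-I\|_F^2=o(n)+O(1)$, uniformly over $\mathcal D$.

The covariance matrix $C_h$ of a coordinate of $h$ at these points therefore satisfies
$$\|C_h-I\|_F^2\le\sum_{i\ne i'}\Xi_{ii'}^4\le O(\log N/D)\,\{o(n)+O(1)\}\to0 .$$
By the Gaussian relative entropy formula and Pinsker's inequality, we may replace these values of $h$ by independent standard Gaussian vectors. This changes the risk of every clipped predictor by $o(1)$.

The responses then have the form $F(z,(z',\epsilon))=f(\lambda z+\sqrt{1-\lambda^2}z')+\sigma\epsilon$, for which $\mathbb E[Z\mid Y]=\lambda m(Y)$. The predictable part of the target is the bounded function
$$\bar f(z)=\mathbb Ef(\lambda z+\sqrt{1-\lambda^2}Z').$$
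Sections A.1–A.6 apply to $F$ and $\bar f$. Adding the conditional variance due to $Z'$ gives the stated limits. ∎
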